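\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Bb}{{\mathcal B}}
\newcommand{\Ee}{{\mathcal E}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\Zz}{{\mathcal Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sppt}{sppt}
\DeclareMathOperator{\dist}{dist}

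\begin{document}
\title[Distribution-free learnability with sharp rates]{Distribution-free learnability of overparameterized supervised learning models, with sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\^e proved that a Lipschitz conditional probability measure with a fully supported marginal can be learned consistently, both uniformly in the input and for the kernel distance between the predicted and the true joint distribution. We show that for the second loss no assumption on the distribution is needed, and we determine the minimax rates. For Lipschitz Markov kernels, one algorithm attains the optimal rate $n^{-1/2}$ for all distributions and also converges uniformly on the support whenever the conditional probability is continuous there. For the discriminative model of all Lipschitz maps into a convex label space, with a Gaussian, Laplacian or Mat\'ern kernel, the minimax estimation error has the exact order $n^{-1/3}$ in every dimension. For ensembles of $k\le n$ such maps its order is $(nk)^{-1/3}+n^{-1/2}$.
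\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Learning a conditional probability measure through its graph}
Let $\Xx\subset\R^d$ and $\Yy\subset\R^m$ be nonempty compact sets, and let $S_n$ be a sample of $n$ independent pairs with an unknown distribution $\mu$ on $\Xx\times\Yy$. A predictor is a Markov kernel $h:\Xx\to\Pp(\Yy)$. Drawing $x$ from the marginal $\mu_\Xx$ and then $y$ from $h(x)$ produces a joint distribution $(\Gamma_h)_*\mu_\Xx$. Given a positive definite symmetric (PDS) kernel $K$ on $\Xx\times\Yy$ with mean embedding $\mathfrak M_K$, L\^e \cite{Le} considers the loss
\begin{equation}\label{eq:loss}
R_\mu(h):=\big\|\mathfrak M_K\big((\Gamma_h)_*\mu_\Xx\big)-\mathfrak M_K(\mu)\big\|_{\Hh(K)} .
\end{equation}
If $K$ is characteristic, this loss vanishes exactly at the regular conditional probability measures $\mu_{\Yy|\Xx}$.

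The main theorem of that paper, \cite[Theorem 6.5]{Le}, concerns the hypothesis space of all Lipschitz Markov kernels. It assumes that
\begin{enumerate}
\item[(i)] $\sppt\mu_\Xx=\Xx$, and
\item[(ii)] $\mu_{\Yy|\Xx}$ has a Lipschitz version.
\end{enumerate}
It provides an algorithm whose loss tends to zero and whose output converges uniformly to $\mu_{\Yy|\Xx}$, in outer probability and without a rate. Its corollary, \cite[Corollary 6.15]{Le}, treats weak*-compact families of such distributions with bounded Lipschitz constants (condition (L)), and discriminative models $\Hh\subset C_{Lip}(\Xx,\Yy)$. Relaxing (i) is proposed in \cite[Section 7]{Le}.

We ask whether these overparameterized models can be learned uniformly over \emph{all} distributions, and how fast. The answer depends on whether a predictor returns a probability measure or a single label.

\subsection{Previous works}

1. The loss \eqref{eq:loss} and the results of \cite{Le} are surveyed in \cite{LMPT}. Alquier and Gerber \cite{AG} use the same loss for robust regression.

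2. Smallness of \eqref{eq:loss} is a form of outcome indistinguishability for tests in a reproducing kernel Hilbert space (RKHS). Defensive forecasting \cite{VTS,Vovk} achieves it online at the rate $n^{-1/2}$ for binary labels. Farina and Perdomo \cite{FP} obtain this rate for multiclass labels and for moments of real and vector labels. The rate $n^{-1/2}$ for Markov kernels, taken alone, should therefore be regarded as essentially known. Such guarantees do not control the prediction at an individual input.

3. Uniform consistency of nearest neighbour estimators goes back to Devroye \cite{Devroye}; see \cite{Portier} for conditional distributions. Asking one estimator to be accurate in a strong norm and $\sqrt n$-consistent for a class of linear functionals is the plug-in property of Bickel and Ritov \cite{BR}.

4. For atomless marginals, randomized rules can be replaced by deterministic ones \cite{DWW}. The work closest to our treatment of atoms is that of Noarov and Roth \cite{NR}. They restrict the predictions at frequent inputs, run an online algorithm, and round with one seed per cell of a partition built from order statistics. They also remove the randomness used in training. We use this architecture in Section \ref{sec:disc}. However, a deterministic predictor in \cite{NR} returns a probability, so that in our terminology it is still a Markov kernel, and at a heavy atom it can return an estimate of the true conditional probability. A map $\Xx\to\Yy$ cannot do so. Its best possible loss is in general positive, and competing with that value is a nonconvex problem in which all the atoms interact. In particular, our exponent $1/3$ has a different origin from the exponent for multicalibration in \cite{NR}.

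\subsection{Main contributions}

1. The Generative Model without Assumptions: We construct a measurable algorithm with Lipschitz outputs whose loss is $O(n^{-1/2})$ for every $\mu$. The same algorithm converges uniformly on $\sppt\mu_\Xx$, almost surely, whenever $\mu_{\Yy|\Xx}$ is continuous there (Theorem \ref{thm:gen}). The new ingredient is a correction which gives any continuous pilot estimator the loss $O(n^{-1/2})$, at the cost of a factor $3$ and a nearly parametric additive term in its uniform error (Proposition \ref{prop:correct}).

2. The Exact Rate for the Discriminative Model: For H\"older kernels and convex $\Yy$, the class $C_{Lip}(\Xx,\Yy)$ is learnable over all distributions with estimation error $8n^{-1/3}+O(n^{-1/2})$. The order $n^{-1/3}$ is optimal for all such kernels that are translation invariant and characteristic (Corollary \ref{cor:disc}).

3. The Transition between the Two Models: For ensembles of $k$ maps the minimax rate is $(nk)^{-1/3}+n^{-1/2}$, without logarithmic factors (Theorem \ref{thm:disc}). This is our main theorem. We know of no earlier distribution-free rate for this problem, even for $k=1$.

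4. Subclasses: Learnability does not pass to arbitrary subsets of $C_{Lip}(\Xx,\Yy)$, even under (L) (Proposition \ref{prop:sub}). Thus \cite[Corollary 6.15(2)]{Le}, read as a statement about all subsets, needs a further hypothesis.

\subsection{Organization of this article}
Section \ref{sec:pre} contains a dual formula for the loss and a standard lemma from online learning. Section \ref{sec:gen} treats Markov kernels. Section \ref{sec:disc} states the theorem on ensembles and proves its upper bound. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:discuss} discusses the scope of the results.

\section{A dual form of the loss function}\label{sec:pre}
In this section we write the loss as a supremum over test functions, and we recall how such a supremum is controlled by gradient ascent.

\subsection{Notation, conventions, and preliminaries}

\

$\bullet$ We put $\Zz=\Xx\times\Yy$ and $\nu=\mu_\Xx$. The PDS kernel $K$ on $\Zz$ is continuous and is scaled so that $K(z,z)\le1$. We write $\Phi(z)=K(z,\cdot)$, and $\Bb$ for the closed unit ball of the RKHS $\Hh(K)$.

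$\bullet$ A function of $(x,y)$ is extended to $q\in\Pp(\Yy)$ by integration. For example, $\Phi(x,q)=\int\Phi(x,y)\,dq(y)$. Then
$$R_\mu(h)=\Big\|\int\Phi(x,h(x))\,d\nu(x)-\int\Phi\,d\mu\Big\|\in[0,2].$$
Altering $h$ on a set of $\nu$-measure $\eps$ changes $R_\mu(h)$ by at most $2\eps$.

$\bullet$ For $u\in\Bb$ we define the \emph{gap function}
$$\gamma_u(x,y):=\max_{y'\in\Yy}u(x,y')-u(x,y)\in[0,2].$$
The maximum depends only on $x$, so the reproducing property gives
\begin{equation}\label{eq:dual}
R_\mu(h)=\sup_{u\in\Bb}\Big\{\int\gamma_u(x,h(x))\,d\nu(x)-\int\gamma_u\,d\mu\Big\}.
\end{equation}

$\bullet$ As in \cite{Le}, a learning algorithm for $\Hh$ is a map $A:\bigcup_n\Zz^n\to\Hh$. It has no source of randomness other than the sample. Ties in our constructions are broken by fixed orders, so all our algorithms are Borel measurable jointly in the sample and the input.

$\bullet$ The letters $c,C$ denote positive constants that may change from line to line, and $B(x,\rho)$ is an open ball.

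\subsection{An online-to-batch lemma}
The following lemma combines online gradient ascent \cite{Zinkevich} with a martingale bound. This is the usual route to Blackwell approachability \cite{ABH}.

\begin{lemma}\label{lem:online}
Let $z_t=(x_t,y_t)$, $1\le t\le N$, be i.i.d.\ with distribution $\mu$. Let $h_t$ be a Markov kernel selected from a finite list as a measurable function of $z_1,\dots,z_{t-1}$. Put
$$\xi_t=\Phi(x_t,y_t)-\Phi(x_t,h_t(x_t)),\qquad u_1=0,\qquad u_{t+1}=\mathrm{proj}_\Bb\Big(u_t+\frac{\xi_t}{2\sqrt N}\Big),$$
and $\bar h=\frac1N\sum_th_t$. Then
$$R_\mu(\bar h)\le\frac1N\sum_{t=1}^N\la u_t,\xi_t\ra+\frac{2+M}{\sqrt N},$$
where the random variable $M\ge0$ satisfies $\E M\le2$ and $\P(M\ge s)\le2e^{-s^2/32}$.
\end{lemma}

\begin{proof}
The projection is nonexpansive and $\|\xi_t\|\le2$. Hence, for $u\in\Bb$,
$$\la u-u_t,\xi_t\ra\le\sqrt N\big(\|u_t-u\|^2-\|u_{t+1}-u\|^2\big)+N^{-1/2}.$$
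Summing over $t$ and maximizing over $u$ gives $\|\sum_t\xi_t\|\le\sum_t\la u_t,\xi_t\ra+2\sqrt N$. Let $\bar\xi_t=\E(\xi_t\,|\,z_1,\dots,z_{t-1})$. Then $R_\mu(\bar h)=\|\frac1N\sum_t\bar\xi_t\|$, so the inequality holds with $M=N^{-1/2}\|\sum_t(\xi_t-\bar\xi_t)\|$.

Orthogonality of martingale differences gives $\E M^2\le4$. By \cite[Theorem 3.5]{Pinelis}, a sum of $N$ martingale differences of norm at most $b$ in a separable Hilbert space has norm at least $r$ with probability at most $2\exp(-r^2/(2Nb^2))$. Here $b=4$.
\end{proof}

\section{The generative model}\label{sec:gen}
In this section we obtain both convergence statements of \cite[Theorem 6.5]{Le} in a stronger form.

\subsection{Statement of the result}
Fix an equicontinuous family $\Ff$ of functions $\Yy\to[-1,1]$, and put $\|q\|_\Ff=\sup_{\phi\in\Ff}|\int\phi\,dq|$ for a signed measure $q$. For a version $f$ of $\mu_{\Yy|\Xx}$, let
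$$e_f(h):=\sup_{x\in\sppt\nu}\|h(x)-f(x)\|_\Ff,\qquad v_\mu(\rho):=\inf_{x\in\sppt\nu}\nu(B(x,\rho)).$$
By compactness, $v_\mu(\rho)>0$ for all $\rho>0$.

\begin{theorem}\label{thm:gen}
There is a learning algorithm $A$, whose outputs are Markov kernels that are Lipschitz for the total variation norm, with the following properties.

(1) For every $\mu\in\Pp(\Zz)$, $n\ge1$ and $\delta\in(0,1)$, with an absolute constant $C$,
$$\mu^n\Big\{R_\mu(A(S_n))>C\sqrt{\log(2/\delta)/n}\Big\}\le\delta .$$

(2) If $\mu_{\Yy|\Xx}$ has a version $f$ whose restriction to $\sppt\nu$ is $\|\cdot\|_\Ff$-continuous, then $e_f(A(S_n))\to0$ almost surely.

(3) The convergence in (2) holds in probability uniformly over any family of distributions for which these restrictions have a common modulus of continuity and $\inf_\mu v_\mu(\rho)>0$ for every $\rho>0$.
\end{theorem}

\begin{remark}\label{rem:compare}
(1) In the setting of \cite[Theorem 6.5]{Le}, let $K_2$ be the kernel on $\Yy$, also scaled to be at most $1$. Let $\Ff$ consist of the unit ball of $\Hh(K_2)$ and the functions $u(x,\cdot)$ with $u\in\Bb$, $x\in\Xx$. Under (i), the metric $d_M$ of that theorem satisfies $d_M(h,f)\le2e_f(h)$.

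The $K_2$-distance metrizes the compact space $\Pp(\Yy)$, and by the Arzel\`a--Ascoli theorem the $\Ff$-distance is uniformly continuous with respect to it. So (ii) implies the hypothesis of (2). Moreover, (L) implies the hypotheses of (3), because $(\nu,x)\mapsto\nu(B(x,\rho))$ is lower semicontinuous and positive on a compact set. Thus the convergence statements of \cite[Theorem 6.5, Corollary 6.15(1)]{Le} are special cases of Theorem \ref{thm:gen}.

(2) The rate $n^{-1/2}$ is optimal unless $\Phi(x,y)$ is independent of $y$; see Remark \ref{rem:lower}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:gen}}
We first show how to correct a given estimator. Then we construct the estimator to be corrected.

\begin{proposition}\label{prop:correct}
Let $N\ge2$ and let $g:\Xx\to\Pp(\Yy)$ be $\|\cdot\|_\Ff$-continuous. There is a measurable map $S_N\mapsto\bar h$ with finitely many values, all Lipschitz for the total variation norm, such that for every $\mu$ and every version $f$ of $\mu_{\Yy|\Xx}$:

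(1) $R_\mu(\bar h)\le C\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$;

(2) $e_f(\bar h)\le3e_f(g)+C(\log N)^2/\sqrt N$ with probability at least $1-N^{-2}$.

\noindent The constant $C$ is absolute.
\end{proposition}

\begin{proof}
We predict inside a tube around $g$, and widen the tube only when the data force us to. Put
$$L=\lceil\log_2N\rceil,\qquad r_l=2^{1+l-L}\quad(1\le l\le L),\qquad\tau=\min\Big\{1,\frac{2L\log N}{\sqrt N}\Big\}.$$
Choose finitely many points $a_j\in\Xx$ and a Lipschitz partition of unity $(\varphi_j)$ such that $\varphi_j(x)>0$ implies
$$\|g(x)-g(a_j)\|_\Ff\le1/N\quad\text{and}\quad\sup_y\|\Phi(x,y)-\Phi(a_j,y)\|\le1/N.$$
Let $T_{j,l}=\{q\in\Pp(\Yy):\|q-g(a_j)\|_\Ff\le r_l\}$, so that $T_{j,L}=\Pp(\Yy)$. The set $\Phi(a_j,\Pp(\Yy))$ is compact. Hence $T_{j,l}$ has a finite subset whose image under $\Phi(a_j,\cdot)$ is $1/N$-dense in that of $T_{j,l}$. For $u\in\Bb$, let $q_{j,l}(u)$ maximize $u(a_j,\cdot)$ on this subset. Then
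\begin{equation}\label{eq:best}
\gamma_u(x,q_{j,l}(u))\le\gamma_u(x,q)+3/N\qquad\text{if }\varphi_j(x)>0,\ q\in T_{j,l}.
\end{equation}
For $l=L$ the left-hand side is therefore at most $3/N$.

We apply Lemma \ref{lem:online} to
$$h_t(x)=\sum_j\varphi_j(x)\big[(1-\tau)\,q_{j,l_t}(u_t)+\tau\,q_{j,L}(u_t)\big],$$
where the level $l_t$ is defined as follows. Let
$$\zeta_t:=\la u_t,\xi_t\ra-3/N=\gamma_{u_t}(x_t,h_t(x_t))-\gamma_{u_t}(x_t,y_t)-3/N\le2.$$
Start at $l_1=1$. After each step, raise the level by one if the sum of the $\zeta_s$ over the steps spent at the current level exceeds $\sqrt N/L$. At level $L$ we have $\zeta_t\le0$, so this level is never left. Each level contributes at most $\sqrt N/L+2$ to $\sum_t\zeta_t$. Thus, for every sample,
$$\sum_t\la u_t,\xi_t\ra\le\sqrt N+2L+3,$$
and (1) follows from Lemma \ref{lem:online}.

For (2) we may assume $\tau<1$, since otherwise $e_f(\bar h)\le2=2\tau$. Put $e=e_f(g)$, and let $l^*$ be the first level with $r_{l^*}\ge\min\{2,e+1/N\}$. Then $r_{l^*}\le2e+4/N$, and $f(x)\in T_{j,l^*}$ whenever $x\in\sppt\nu$ and $\varphi_j(x)>0$.

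Suppose that $l_t=l^*$, and condition on the past and on $x_t\in\sppt\nu$. The variable $\gamma=\gamma_{u_t}(x_t,y_t)\in[0,2]$ has mean $\bar\gamma=\gamma_{u_t}(x_t,f(x_t))$, and \eqref{eq:best} gives $\zeta_t\le(1-\tau)\bar\gamma-\gamma$. Since $e^{-\tau\gamma}\le1-\tau\gamma+\tau^2\gamma$, the conditional mean of $e^{\tau\zeta_t}$ is at most
$$e^{\tau(1-\tau)\bar\gamma}\big(1-\tau(1-\tau)\bar\gamma\big)\le1 .$$
Hence $\exp(\tau\sum_{s\le t,\,l_s=l^*}\zeta_s)$ is a nonnegative supermartingale. By the maximal inequality, the level ever exceeds $l^*$ with probability at most $\exp(-\tau\sqrt N/L)=N^{-2}$. Outside this event, $\|h_t(x)-g(x)\|_\Ff\le r_{l^*}+2\tau+1/N$ for all $t$ and $x$. Therefore $e_f(\bar h)\le3e+2\tau+5/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
For $n<4$ return a constant kernel. Otherwise let $N=\lfloor n/2\rfloor$. From the first $N$ pairs we build a nearest neighbour estimator in the manner of \cite{Devroye}.

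Cover $\Xx$ by $O(N^d)$ balls $B(a_j,1/N)$, with a subordinate continuous partition of unity $(\varphi_j)$. Fix a Borel map $\pi:\Yy\to\Yy$ with finite range and $|\pi(y)-y|\le1/N$. Let $g_j$ be the average of $\delta_{\pi(y_i)}$ over the $r=\lceil\sqrt N\rceil$ indices for which $x_i$ is nearest to $a_j$, with ties broken by the index. Put $g=\sum_j\varphi_jg_j$. This estimator has finitely many possible values. Let $A(S_n)$ be its correction by Proposition \ref{prop:correct}, computed from the next $N$ pairs. Conditioning on $g$ proves (1).

Fix $\eps>0$. Choose $\rho>0$ such that $\|f(x)-f(x')\|_\Ff\le\eps$ for all $x,x'\in\sppt\nu$ with $|x-x'|\le2\rho$, and let $0<v\le v_\mu(\rho)$. Let $N$ be so large that $r\le Nv/2$, $2/N\le\rho$, and $|\phi\circ\pi-\phi|\le\eps$ for all $\phi\in\Ff$.

Consider an index $j$ such that $B(a_j,1/N)$ contains a point of $\sppt\nu$. By Hoeffding's inequality, the $\rho$-ball around that point contains at least $r$ inputs, except with probability $e^{-Nv^2/2}$. In that case the $r$ neighbours of $a_j$ lie within $2\rho$ of every point of $B(a_j,1/N)$. Given the inputs, their labels are independent with distributions $f(x_i)$. Apply Hoeffding's inequality to a finite $\eps$-net of $\Ff$ in the sup-norm. Except with probability $C_\eps e^{-r\eps^2/2}$, the averages of $\delta_{y_i}$ and of $f(x_i)$ over the neighbours are $3\eps$-close in $\|\cdot\|_\Ff$. A union bound over $j$ gives
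$$\P\big(e_f(g)>5\eps\big)\le C_{\eps}N^d\big(e^{-Nv^2/2}+e^{-\eps^2\sqrt N/2}\big),$$
where $C_\eps$ does not depend on $\mu$. By Proposition \ref{prop:correct}(2), the probabilities $\P(e_f(A(S_n))>16\eps)$ are summable in $n$, and (2) follows from the Borel--Cantelli lemma. The bounds depend on $\mu$ only through $\rho$ and $v$, which proves (3).
\end{proof}

\section{Discriminative models and ensembles}\label{sec:disc}
In this section the predictor must return one label, or a list of $k$ labels, at each input.

\subsection{Statement of the result}

\begin{definition}\label{def:ens}
A \emph{$k$-ensemble} is a Markov kernel $x\mapsto\frac1k\sum_{i=1}^k\delta_{f_i(x)}$ whose members $f_i:\Xx\to\Yy$ are Borel maps. Let $\Hh_k$ be the class of all $k$-ensembles, and $\Hh_k^{Lip}$ the class of those with Lipschitz members. The \emph{minimax estimation error} of a class $\Hh$ is
$$\Ee_n(\Hh):=\inf_A\ \sup_{\mu\in\Pp(\Zz)}\Big\{\E\,R_\mu(A(S_n))-\inf_{h\in\Hh}R_\mu(h)\Big\},$$
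where $A$ runs over the learning algorithms for $\Hh$. For a nonmeasurable algorithm, $\E$ is the outer expectation.
\end{definition}

Thus $\Hh_1^{Lip}=C_{Lip}(\Xx,\Yy)$. We call $\Yy$ \emph{Lipschitz connected} if any two of its points are joined by a Lipschitz path in $\Yy$.

\begin{theorem}\label{thm:disc}
Let $1\le k\le n$. Let $\Hh=\Hh_k$, or let $\Yy$ be Lipschitz connected and $\Hh=\Hh_k^{Lip}$.

(1) If $K$ is H\"older continuous, then
$$\Ee_n(\Hh)\le8\,(nk)^{-1/3}+Cn^{-1/2}.$$

(2) Let $\Xx$ be infinite and let $\Yy$ have at least two points. Assume either that $K$ is the restriction of a continuous, translation invariant, characteristic kernel on $\R^{d+m}$, or that $\Yy$ is finite and $K$ is strictly positive definite. Then
$$\Ee_n(\Hh)\ge c\,\big((nk)^{-1/3}+n^{-1/2}\big).$$
The constants $c,C$ depend only on $\Xx$, $\Yy$ and $K$.
\end{theorem}

Taking $k=1$ and using Markov's inequality, we obtain the following.

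\begin{corollary}\label{cor:disc}
Let $\Yy$ be convex and $K$ H\"older continuous. Then the model $(\Xx,\Yy,C_{Lip}(\Xx,\Yy),R,\Pp(\Xx\times\Yy))$ is learnable in the sense of \cite[Definition 3.9]{Le}. If $\Xx$ and $\Yy$ are infinite and $K$ is a Gaussian, Laplacian or Mat\'ern kernel, its minimax estimation error has the exact order $n^{-1/3}$.
\end{corollary}

\begin{remark}
The H\"older condition covers the $C^1$ kernels of \cite[Corollary 6.15(2)]{Le}, and also the Laplacian kernel, which is excluded there. No bound on the Lipschitz constants of the competitors is assumed.
\end{remark}

\subsection{Proof of Theorem \ref{thm:disc}(1)}
The algorithm assigns provisional labels to the frequently observed inputs. It then releases a mass of order $\theta$ from each of them, and releases all other inputs entirely. The released mass is fitted by a Markov kernel, which absorbs the errors in the estimated masses of the atoms up to $1/(N\theta)$. Rounding this kernel to an ensemble costs $O(\sqrt{\theta/k})$.

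We may assume that $n$ is large, since $R_\mu\le2$. Put
$$N=\lfloor n/4\rfloor,\qquad\theta=k^{1/3}N^{-2/3},\qquad R^*=\inf_{h\in\Hh_k}R_\mu(h).$$
As $\Hh\subset\Hh_k$, it suffices to compare the output with $R^*$. Take disjoint blocks $S^1,S^2,S^3$ of the sample, of sizes $N,N,2N$. Let $\hat\mu$ be the empirical measure of $S^1$, and put
$$p_x=\nu\{x\},\quad\hat p_x=\hat\mu_\Xx\{x\},\quad V=\sum_{x\in\Xx}(\hat p_x-p_x)^2,\quad\Delta=\sup_{u\in\Bb}\Big|\int\gamma_u\,d(\hat\mu-\mu)\Big|.$$
Expanding the square gives
\begin{equation}\label{eq:V}
\E V=\frac1N\Big(1-\sum_xp_x^2\Big)\le\frac1N .
\end{equation}

\begin{lemma}\label{lem:delta}
We have $\E\Delta\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
Entropy bounds for H\"older kernels are classical, see \cite{CHK}; we derive the one we need. Let $D=d+m$. We have $\|\Phi(z)-\Phi(z')\|\le C|z-z'|^\alpha$ for some $\alpha\in(0,1]$. The dual Sudakov inequality \cite[Section 3.3]{LT} implies the following. If $w_1,\dots,w_J$ are vectors of norm at most $w$ in a Hilbert space, then its unit ball is covered by $\exp(Cw^2\eps^{-2}\log2J)$ sets of diameter at most $\eps$ in the seminorm $\max_j|\la\cdot,w_j\ra|$.

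Let $0<\eps<1/2$. Let $E$ be the span of the image under $\Phi$ of an $\eps^{1/D}$-net of $\Zz$ with at most $C/\eps$ points. The unit ball of $E$ is covered by $(3/\eps)^{C/\eps}$ balls of radius $\eps$ in the Hilbert norm, which dominates the sup-norm.

The projection of each $\Phi(z)$ to $E^\perp$ has norm at most $C\eps^{\alpha/D}$. Apply the dual Sudakov inequality to these projections, with $z$ in a set of at most $C\eps^{-D/\alpha}$ points whose image is $\eps$-dense in $\Phi(\Zz)$. It follows that the unit ball of $E^\perp$ is covered by $\exp(C\eps^{-2+2\alpha/D}\log(1/\eps))$ sets of diameter at most $3\eps$ in the sup-norm.

Thus the sup-norm entropy of $\Bb$ is $O(\eps^{-\beta})$ for some $\beta<2$. The same holds for $\{\gamma_u:u\in\Bb\}$, because $\|\gamma_u-\gamma_{u'}\|_\infty\le2\|u-u'\|_\infty$. The square root of this entropy is integrable at zero, so the entropy integral bound \cite[Theorem 2.14.1]{VW} gives the claim.
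\end{proof}

\medskip\noindent\emph{Step 1. Cells.}
A finite set $T\subset\R$ divides $[\min T,\max T]$ into pieces, namely its points and the open intervals between consecutive points. The \emph{cells} of $(T_1,\dots,T_d)$ are the nonempty intersections of $\Xx$ with products of pieces.

Fix a grid $T^0$ with $2\le|T^0|\le N^C$ such that the cells of $(T^0,\dots,T^0)$, called \emph{coarse cells}, cover $\Xx$, and $\sup_y\|\Phi(x,y)-\Phi(x',y)\|\le1/N$ for $x,x'$ in the same coarse cell. Fix a finite set $\Yy_N\subset\Yy$ such that each $y\in\Yy$ has a point $y'\in\Yy_N$ with $\sup_x\|\Phi(x,y)-\Phi(x,y')\|\le1/N$. For $u\in\Bb$, let $y_u(x)$ maximize $u(a,\cdot)$ over $\Yy_N$, where $a$ is a fixed representative of the coarse cell of $x$. Then
\begin{equation}\label{eq:yu}
\gamma_u(x,y_u(x))\le3/N .
\end{equation}

Let $T_j$ be the union of $T^0$ and the set of $j$-th coordinates of the inputs in $S^1$. From now on, a cell is a cell of $(T_1,\dots,T_d)$. There are at most $J=(2|T^0|+2N)^d$ cells, and every input of $S^1$ forms a cell by itself. Let $\rho_j$ be the smallest distance between two distinct points of $T_j$. Put
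\begin{align*}
G&=\{x\in\Xx:\ \dist(x^j,T_j)\notin(0,\rho_j)\text{ for all }j\},\\
\kappa&=\nu^2\{(x,x'):\ x\ne x'\text{ lie in the same cell}\}.
\end{align*}

\begin{lemma}\label{lem:cells}
(1) We have $\E\kappa\le2d/N$ and $\E\,\nu(\Xx\setminus G)\le2d/N$.

(2) If $\Yy$ is Lipschitz connected, every map $f:\Xx\to\Yy_N$ that is constant on cells agrees on $G$ with a Lipschitz map $\Xx\to\Yy$.
\end{lemma}

\begin{proof}
(1) If $x\neq x'$ lie in the same cell, then for some $j$ we have $x^j\ne x'^j$ and the closed interval between them contains no $j$-th coordinate from $S^1$. Among $N+2$ real numbers, at most $N+1$ pairs are distinct with none of the other numbers in the closed interval between them. By exchangeability, $\E\kappa\le d(N+1)/\binom{N+2}2\le2d/N$.

Next, add an independent input $x$ to $S^1$, and consider the union of $T^0$ with the $N+1$ $j$-th coordinates. If $0<\dist(x^j,T_j)<\rho_j$, then deleting $x$ strictly increases the smallest gap of this set. At most two of the $N+1$ inputs have that property, since the deletion must remove one of the two values of a fixed closest pair. By exchangeability the probability is at most $2/(N+1)$. Now sum over $j$.

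(2) For distinct cells $Q$, the sets $G\cap Q$ are at distance at least $\rho=\min_j\rho_j$ from each other. For those that are nonempty, put $\psi_Q=(1-2\dist(\cdot,G\cap Q)/\rho)_+$. At each point at most one $\psi_Q$ is positive. Fix $y_*\in\Yy$ and Lipschitz paths $\omega_y:[0,1]\to\Yy$ from $y_*$ to each $y\in\Yy_N$. The required map is $y_*+\sum_Q(\omega_{f(Q)}\circ\psi_Q-y_*)$.
\end{proof}

\medskip\noindent\emph{Step 2. Provisional labels.}
Let $W=\{x:\hat p_x>\theta\}$. For a map $\sigma:W\to\Pp(\Yy)$ define
$$\widehat R(\sigma):=\sup_{u\in\Bb}\Big\{\sum_{x\in W}(\hat p_x-\theta)\,\gamma_u(x,\sigma(x))-\int\gamma_u\,d\hat\mu\Big\}.$$
Let $\sigma$ minimize $\widehat R$ among the finitely many maps $\frac1k\sum_i\delta_{\sigma_i}$ with $\sigma_i:W\to\Yy_N$. Extend the $\sigma_i$ to $\Xx$ by a fixed element of $\Yy_N$. The released fraction at $x$ is
$$\tau(x):=\min\{1,2\theta/\hat p_x\},$$
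with $\tau(x)=1$ if $\hat p_x=0$. In particular $\tau=1$ outside $W$. The functions $\tau$, $\sigma_i$ and $y_u$ are constant on cells.

We subtract $\theta$ in $\widehat R$ but release $2\theta$. This slack is what allows the next lemma to involve only the squares of the errors $\hat p_x-p_x$.

\begin{lemma}\label{lem:key}
For every $u\in\Bb$,
$$\int(1-\tau(x))\,\gamma_u(x,\sigma(x))\,d\nu(x)-\int\gamma_u\,d\mu\ \le\ R^*+2\Delta+\frac V\theta+\frac1N .$$
\end{lemma}

\begin{proof}
Let $x\in W$ and $e_x=|\hat p_x-p_x|$. We claim that
\begin{equation}\label{eq:sandwich}
p_x(1-\tau(x))-\frac{e_x^2}{4\theta}\ \le\ \hat p_x-\theta\ \le\ p_x+\frac{e_x^2}{4\theta}.
\end{equation}
We have $e_x-\theta\le e_x^2/(4\theta)$, which gives the second inequality. The first is clear if $\tau(x)=1$. Otherwise $\hat p_x(1-\tau(x))=\hat p_x-2\theta$, so $p_x(1-\tau(x))\le(\hat p_x-\theta)+(e_x-\theta)$. This proves the claim.

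Since $0\le\gamma_u\le2$, the first inequality in \eqref{eq:sandwich} shows that the left-hand side in the lemma is at most $\widehat R(\sigma)+\Delta+V/(2\theta)$.

Now let $h\in\Hh_k$. Moving its labels on $W$ into $\Yy_N$ changes $\widehat R$ by at most $1/N$, so $\widehat R(\sigma)\le\widehat R(h|_W)+1/N$. As $\gamma_{u'}\ge0$ for all $u'\in\Bb$, we have $\sum_{x\in W}p_x\gamma_{u'}(x,h(x))\le\int\gamma_{u'}(x,h(x))\,d\nu$. Together with the second inequality in \eqref{eq:sandwich} and with \eqref{eq:dual}, this gives
$$\widehat R(h|_W)\le R_\mu(h)+\Delta+V/(2\theta).$$
Taking the infimum over $h$ completes the proof.
\end{proof}

\medskip\noindent\emph{Step 3. Fitting the released mass.}
Conditionally on $S^1$, apply Lemma \ref{lem:online} to $S^2$ with
$$h_t(x)=(1-\tau(x))\,\sigma(x)+\tau(x)\,\delta_{y_{u_t}(x)} .$$
Given the past, the mean of $\la u_t,\xi_t\ra$ is $\int\gamma_{u_t}(x,h_t(x))\,d\nu-\int\gamma_{u_t}\,d\mu$. By Lemma \ref{lem:key} and \eqref{eq:yu}, this is at most $R^*+2\Delta+V/\theta+4/N$. Using \eqref{eq:V} and Lemma \ref{lem:delta}, we obtain
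\begin{equation}\label{eq:frac}
\E R_\mu(\bar h)\le R^*+\frac1{N\theta}+\frac C{\sqrt N}.
\end{equation}

\medskip\noindent\emph{Step 4. Rounding.}
Let $2^w$ be the least power of two that is at least $kJN^2$. Since $k\le n$, we have $w\le C\log N$. Suppose for the moment that we have $2w$ fair independent bits, independent of $S^1$ and $S^2$. Read them as two elements $a,b$ of the field with $2^w$ elements, and identify this field, as a set, with $2^{-w}\Z\cap[0,1)$. Enumerate the pairs $(Q,i)$, where $Q$ is a cell and $1\le i\le k$, by distinct field elements $\iota(Q,i)$. The variables $s_{Q,i}=a\,\iota(Q,i)+b$ are uniform and pairwise independent.

For $x\in Q$ define
$$f_i(x)=\begin{cases}y_{u_t}(x)&\text{if }(t-1)\tau(x)/N\le s_{Q,i}<t\tau(x)/N,\quad1\le t\le N,\\ \sigma_i(x)&\text{if }s_{Q,i}\ge\tau(x),\end{cases}$$
and let $\hat h=\frac1k\sum_i\delta_{f_i}$. Then
$$Z:=\int\Phi(x,\hat h(x))\,d\nu=\sum_{Q,i}Z_{Q,i},\qquad Z_{Q,i}:=\frac1k\int_Q\Phi(x,f_i(x))\,d\nu .$$
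Write $\E'$ for the expectation over the bits. Each of the $N+1$ intervals in the definition of $f_i$ has a probability within $2^{-w}$ of its length. Hence $\E'Z$ is within $(N+1)2^{-w}\le2/N$ of $\int\Phi(x,\bar h(x))\,d\nu$.

The vectors $Z_{Q,i}$ are pairwise independent and have norm at most $\nu(Q)/k$. Each equals a fixed vector outside an event of probability at most $\tau_Q+2^{-w}$, where $\tau_Q$ is the value of $\tau$ on $Q$. Therefore
$$\E'\|Z-\E'Z\|^2\le\frac4k\sum_Q\nu(Q)^2(\tau_Q+2^{-w}).$$
Separate the diagonal in $\nu(Q)^2=\nu^2(Q\times Q)$, and use $p_x^2\le2\hat p_x^2+2(\hat p_x-p_x)^2$ and $\hat p_x\tau(x)\le2\theta$. This gives
$$\sum_Q\nu(Q)^2\tau_Q\le\kappa+\sum_xp_x^2\,\tau(x)\le\kappa+4\theta+2V .$$
By \eqref{eq:V} and Lemma \ref{lem:cells}(1), $\E\|Z-\E'Z\|\le4\sqrt{\theta/k}+CN^{-1/2}$.

If $\Hh=\Hh_k^{Lip}$, we replace each $f_i$ by the Lipschitz map of Lemma \ref{lem:cells}(2). This changes the expected loss by at most $4d/N$. In both cases, \eqref{eq:frac} yields
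\begin{equation}\label{eq:ideal}
\E R_\mu(\hat h)-R^*\le\frac1{N\theta}+4\sqrt{\frac\theta k}+\frac C{\sqrt N}=5(Nk)^{-1/3}+\frac C{\sqrt N}.
\end{equation}

\medskip\noindent\emph{Step 5. Extracting the bits.}
We use von Neumann's device \cite{vN}. Group the inputs of $S^3$ into $N$ pairs. Each pair of distinct inputs gives one bit, which records their lexicographic order. Given the set of such pairs, the bits are fair, independent, and independent of $S^1$ and $S^2$. Their number $I$ is binomial with parameters $N$ and $\lambda=1-\sum_xp_x^2$. If $I\ge2w$, we return $\hat h$, computed from the first $2w$ bits. The contribution of this event to the expected excess over $R^*$ is at most \eqref{eq:ideal}.

If $I<2w$, let $x_1$ be the first input of $S^1$. We return the constant $k$-ensemble $q$ with labels in $\Yy_N$ that minimizes $\|\Phi(x_1,q)-\int\Phi\,d\hat\mu\|$. For every Markov kernel $h$,
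$$\Big|R_\mu(h)-\Big\|\Phi(x_1,h(x_1))-\int\Phi\,d\hat\mu\Big\|\Big|\le2(1-p_{x_1})+\Big\|\int\Phi\,d(\hat\mu-\mu)\Big\| .$$
Hence $\E R_\mu(q)-R^*\le4\lambda+2N^{-1/2}+1/N$. The ensemble $q$ is independent of $I$, and
$$\lambda\,\P(I<2w)\le2w\,\E\frac{\lambda}{1+I}\le\frac{2w}{N+1}.$$
So this event contributes at most $CN^{-1/2}$.

Since $5\cdot4^{1/3}<8$, we have $5N^{-1/3}\le8n^{-1/3}$ for large $n$. This completes the proof of Theorem \ref{thm:disc}(1).\qed

\section{Lower bounds}\label{sec:lower}
In this section we prove Theorem \ref{thm:disc}(2). We then show that the full hypothesis space cannot be replaced by an arbitrary subset.

\subsection{Proof of Theorem \ref{thm:disc}(2)}
Fix a nonisolated point $x_0\in\Xx$ and distinct labels $y_0,y_1$. Put
$$U=\{y\in\R^m:|y-y_1|<|y-y_0|\},\qquad q_\beta=(1-\beta)\delta_{y_0}+\beta\delta_{y_1}.$$
The first lemma shows that other labels cannot imitate a fractional weight at $y_1$.

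\begin{lemma}\label{lem:sharp}
There is $c_0>0$ such that, for all $q\in\Pp(\Yy)$ and $\beta\in[0,1]$,
$$\|\Phi(x_0,q)-\Phi(x_0,q_\beta)\|\ge c_0\,|q(U)-\beta| .$$
\end{lemma}

\begin{proof}
It suffices to find $u_\pm\in\Hh(K)$ such that $u_-(x_0,\cdot)\le1_U\le u_+(x_0,\cdot)$ on $\Yy$, with equalities at $y_0$ and $y_1$. Indeed, $q(U)-\beta$ then lies between the two numbers $\la u_\pm,\Phi(x_0,q)-\Phi(x_0,q_\beta)\ra$. If $\Yy$ is finite and $K$ is strictly positive definite, we can interpolate $1_U$ exactly.

In the other case, $K(z,z')=\int\cos\la\omega,z-z'\ra\,d\Lambda(\omega)$ for a finite measure $\Lambda$ with support $\R^{d+m}$ \cite[Theorem 9]{SGFSL}. For every ball $O$, the functions $\int_O\cos\la\omega,\cdot\ra\,d\Lambda$ and $\int_O\sin\la\omega,\cdot\ra\,d\Lambda$ are smooth, and their restrictions to $\Zz$ belong to $\Hh(K)$. Let $P\supset\Yy$ be a closed cube, and let $E\subset C^2(P)$ be the span of their sections at $x_0$. Divide by $\Lambda(O)$ and shrink $O$ to a point $(0,\omega')$. This shows that the closure of $E$ contains all trigonometric polynomials, and hence the restrictions of all smooth functions on $\R^m$.

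Take a smooth function $\chi$ equal to $0$ near $y_0$ and to $1$ near $y_1$, and put $\psi(y)=|y-y_0|^2|y-y_1|^2$. For some $b>0$ we have $|\chi-1_U|\le b\psi$ on $P$. Let $w_\pm=\chi\pm(b+1)\psi$. An element of the closure of a subspace can be approximated from that subspace while finitely many continuous linear functionals are matched exactly. So there are $v_\pm\in E$, arbitrarily $C^2$-close to $w_\pm$, with the same values and gradients at $y_0$ and $y_1$. Since $\psi\ge c\dist(\cdot,\{y_0,y_1\})^2$, Taylor's formula gives $|v_\pm-w_\pm|\le\psi$ for a close enough approximation. Then $v_-\le1_U\le v_+$, with equalities at $y_0$ and $y_1$.
\end{proof}

Let $\eps>0$. All marginals below are supported on finitely many points $x$ with $\sup_y\|\Phi(x,y)-\Phi(x_0,y)\|\le\eps$; there are infinitely many such points. For $\mu=\nu\otimes q_\beta$ and $q_h=\int h\,d\nu$ we have
\begin{equation}\label{eq:local}
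\big|R_\mu(h)-\|\Phi(x_0,q_h)-\Phi(x_0,q_\beta)\|\big|\le2\eps .
\end{equation}
A map from a finite subset of $\Xx$ to $\{y_0,y_1\}$ extends to a Borel map $\Xx\to\Yy$, and to a Lipschitz map if $\Yy$ is Lipschitz connected. Consequently,
\begin{equation}\label{eq:oracle}
\inf_{h\in\Hh}R_\mu(h)\le2\eps\qquad\text{if some set has $\nu$-measure exactly $\beta$.}
\end{equation}

\medskip\noindent\emph{The term $(nk)^{-1/3}$.}
We may assume $k\le\sqrt n$, since otherwise $n^{-1/2}$ is the larger term. Put
$$l=\lceil16(n/k^2)^{1/3}\rceil,\qquad\eta=\frac1{2lk},\qquad\beta=\frac{1+\eta}2 .$$
Take $2l$ distinct points $x_j^\pm$, $1\le j\le l$. For $s\in\{-1,1\}^l$, let $\nu_s\{x_j^\pm\}=(1\pm\eta s_j)/(2l)$ and $\mu_s=\nu_s\otimes q_\beta$. The $l$ heavier points have total mass $\beta$, so \eqref{eq:oracle} applies.

Let $h\in\Hh_k$, and put $a_j^\pm=h(x_j^\pm)(U)\in\frac1k\Z$ and $c_j=a_j^+-a_j^-\in[-1,1]$. Under $\nu_s$,
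$$q_h(U)=\frac1{2l}\sum_j(a_j^++a_j^-)+\frac\eta{2l}\sum_js_jc_j .$$
The first term lies in $\eta\Z$, whereas $\beta=(lk+\frac12)\eta$. Hence
\begin{equation}\label{eq:lattice}
|q_h(U)-\beta|\ge\frac\eta2\Big(1-\frac1l\Big|\sum_js_jc_j\Big|\Big).
\end{equation}
A good predictor must therefore be correlated with the signs $s_j$.

We now argue as in Assouad's lemma \cite[Chapter 2]{Tsybakov}. Let $s$ be uniform, $S_n\sim\mu_s^n$ and $h=A(S_n)$. The likelihood is a product of factors each depending on one $s_j$. So the $s_j$ are independent given $S_n$, and
$$\E\Big|\sum_js_jc_j\Big|\le\sqrt l+\sum_j\E\big|\E(s_j\,|\,S_n)\big| .$$
The $j$-th summand is the total variation distance, defined as a supremum over events, between the distributions of $S_n$ given $s_j=1$ and given $s_j=-1$. If $s$ and $s'$ differ in one place, then
$$\mathrm{KL}(\mu_s,\mu_{s'})=\frac\eta l\log\frac{1+\eta}{1-\eta}\le\frac{4\eta^2}l=\frac1{l^3k^2}.$$
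By convexity and Pinsker's inequality, each summand is at most $\sqrt{n/(2l^3k^2)}\le1/4$. Also $\sqrt l\le l/4$. Thus the expectation of the left-hand side of \eqref{eq:lattice} is at least $\eta/4$. Lemma \ref{lem:sharp}, \eqref{eq:local} and \eqref{eq:oracle} give $\Ee_n(\Hh)\ge c_0\eta/4-4\eps$. Letting $\eps\to0$ and using $lk\le17(nk)^{1/3}$, we obtain
$$\Ee_n(\Hh)\ge\frac{c_0}{136}\,(nk)^{-1/3}.$$

\medskip\noindent\emph{The term $n^{-1/2}$.}
Let $k$ be arbitrary and let $\nu$ be uniform on $l=4\lceil\sqrt n\rceil$ points. Put $\mu=\nu\otimes q_{1/2}$ and $\mu'=\nu\otimes q_{1/2+1/l}$. Then \eqref{eq:oracle} applies to both. They have the same marginal, so for every Markov kernel $h$,
\begin{equation}\label{eq:two}
R_\mu(h)+R_{\mu'}(h)\ge\Big\|\int\Phi\,d(\mu-\mu')\Big\|\ge\frac{\|\Phi(x_0,y_0)-\Phi(x_0,y_1)\|-2\eps}l .
\end{equation}
Since $\mathrm{KL}(\mu',\mu)\le4/l^2\le1/(4n)$, the two samples are at total variation distance at most $1/2$. Hence every algorithm has, under $\mu$ or under $\mu'$, an expected loss of at least one quarter of the right-hand side of \eqref{eq:two}. Letting $\eps\to0$ gives $\Ee_n(\Hh)\ge c_0/(4l)$. This completes the proof of Theorem \ref{thm:disc}.\qed

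\begin{remark}\label{rem:lower}
(1) With $\nu=\delta_{x_0}$, inequality \eqref{eq:two} holds with $\eps=0$ for any kernel and any $x_0$. This proves the optimality of the rate in Theorem \ref{thm:gen}(1).

(2) The conditional probabilities used above are constant. Mixing the marginal with weight $\eps$ of a fully supported measure changes every loss by at most $4\eps$, and the distribution of the sample by at most $n\eps$ in total variation. So the lower bounds persist under L\^e's assumptions (i) and (ii). Those assumptions do not improve the minimax rates for the loss \eqref{eq:loss}.
\end{remark}

\subsection{Subclasses need not be learnable}
The next example adapts the usual no-free-lunch argument, in the form of the problem of finding a set of large measure \cite{BHMSY}. It applies, for instance, to the Gaussian kernel.

\begin{proposition}\label{prop:sub}
Let $\Xx=\Yy=[0,1]$ and assume that $b:=\|\Phi(0,1)-\Phi(0,0)\|>0$. There are a countable class $\Hh\subset C_{Lip}(\Xx,\Yy)$ and a weak*-compact family $\Pp_0$ of distributions, with fully supported marginals and the constant conditional probability $\delta_0$, such that for every $n$ and every learning algorithm $A$ for $\Hh$,
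$$\sup_{\mu\in\Pp_0}\Big\{\E R_\mu(A(S_n))-\inf_{h\in\Hh}R_\mu(h)\Big\}\ge b/2 .$$
\end{proposition}

\begin{proof}
Let $a=b/20\le1/10$, and let $\lambda_0$ be a purely atomic probability measure with support $[0,1]$. Let $\Pp_0$ consist of the measures $(a\lambda_0+(1-a)\lambda)\otimes\delta_0$ with $\lambda\in\Pp(\Xx)$. For each $l\ge1$ choose a set $D_l$ of $l^2$ points in $I_l=(\frac1{l+1},\frac1l)$. For each $B\subset D_l$ with $|B|=l$, choose a Lipschitz map $f_B:\Xx\to\Yy$ equal to $0$ on $B$, and equal to $1$ on $D_l\setminus B$ and outside $I_l$. Let $\Hh$ consist of all the $f_B$. Let $\mu_B\in\Pp_0$ correspond to the uniform measure $\lambda_B$ on $B$.

Every $f\in\Hh$ takes only the values $0$ and $1$ on $D_l$, and has at most $l$ zeros there. Uniformly in $f$ and $B$, as $l\to\infty$,
$$\big|R_{\mu_B}(f)-(1-a)\,b\,\lambda_B\{f=1\}\big|\le2a+o(1).$$
In particular $\inf_\Hh R_{\mu_B}\le2a+o(1)$.

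Choose $B$ uniformly at random. Condition on the sample and on the information which inputs were drawn from $\lambda_B$. At most $n$ points of $B$ are then known, and every other point of $D_l$ belongs to $B$ with probability at most $1/l$. So the expected number of zeros of $A(S_n)$ in $B$ is at most $n+1$. Letting $l\to\infty$ gives the lower bound $(1-a)b-4a\ge b/2$.
\end{proof}

The family $\Pp_0$ satisfies condition (L). The loss is bounded, and the measures $\mu_B$ are purely atomic, so the conclusion also excludes uniform consistency in outer probability.

\section{Discussion of results}\label{sec:discuss}

(1) For the loss \eqref{eq:loss}, neither full support, nor regularity of the conditional probability, nor condition (L) is needed to learn the full overparameterized models. Continuity enters only in the uniform recovery of $\mu_{\Yy|\Xx}$. By Proposition \ref{prop:correct}, any uniform rate of a continuous pilot estimator that is slower than $(\log n)^2/\sqrt n$ can be kept together with the loss $O(n^{-1/2})$.

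(2) Under the hypotheses of both parts of Theorem \ref{thm:disc}, an expected estimation error $\eps$ requires a sample of order $\eps^{-2}$ for Markov kernels and of order $\eps^{-3}$ for maps. An ensemble attains the estimation error $O(n^{-1/2})$ exactly when its size is at least of order $\sqrt n$.

(3) Our results concern sample size only. The minimization in Step 2 is an exhaustive search, and we make no claim about running time. The Lipschitz constants of the ensembles depend on the sample. We have not determined whether the regularized risk minimizer of \cite{Le} attains the rate of Theorem \ref{thm:gen}, nor which subsets of $C_{Lip}(\Xx,\Yy)$ are learnable.

\begin{thebibliography}{99}

\bibitem{ABH} J. Abernethy, P. Bartlett, E. Hazan, Blackwell approachability and no-regret learning are equivalent, Proc. COLT, 2011.

\bibitem{AG} P. Alquier, M. Gerber, Universal robust regression via maximum mean discrepancy, Biometrika 111 (2024).

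\bibitem{BHMSY} S. Ben-David, P. Hrube\v s, S. Moran, A. Shpilka, A. Yehudayoff, Learnability can be undecidable, Nature Machine Intelligence 1 (2019).

\bibitem{BR} P. Bickel, Y. Ritov, Nonparametric estimators which can be ``plugged-in'', Ann. Statist. 31 (2003).

\bibitem{CHK} B. Carl, S. Heinrich, T. K\"uhn, $s$-Numbers of integral operators with H\"older-continuous kernels over metric compacta, J. Funct. Anal. 81 (1988).

\bibitem{Devroye} L. Devroye, The uniform convergence of nearest neighbor regression function estimators and their application in optimization, IEEE Trans. Inform. Theory 24 (1978).

\bibitem{DWW} A. Dvoretzky, A. Wald, J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, Ann. Math. Statist. 22 (1951).

\bibitem{FP} G. Farina, J. C. Perdomo, Defensive generation, arXiv:2602.21390.

\bibitem{Le} H. V. L\^e, Supervised learning with probabilistic morphisms and kernel mean embeddings, arXiv:2305.06348.

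\bibitem{LMPT} H. V. L\^e, H. Q. Minh, F. Protin, W. Tuschmann, Categorical and geometric methods in statistical, manifold, and machine learning, arXiv:2505.03862.

\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

\bibitem{vN} J. von Neumann, Various techniques used in connection with random digits, Nat. Bur. Standards Appl. Math. Ser. 12 (1951).

\bibitem{NR} G. Noarov, A. Roth, Optimal deterministic multicalibration and omniprediction, arXiv:2606.20557.

\bibitem{Pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).

\bibitem{Portier} F. Portier, Nearest neighbor empirical processes, arXiv:2110.15083.

\bibitem{SGFSL} B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Sch\"olkopf, G. Lanckriet, Hilbert space embeddings and metrics on probability measures, J. Mach. Learn. Res. 11 (2010).

\bibitem{Tsybakov} A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

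\bibitem{VW} A. van der Vaart, J. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

\bibitem{Vovk} V. Vovk, Non-asymptotic calibration and resolution, Theoret. Comput. Sci. 387 (2007).

\bibitem{VTS} V. Vovk, A. Takemura, G. Shafer, Defensive forecasting, Proc. AISTATS, 2005.

\bibitem{Zinkevich} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, Proc. ICML, 2003.

\end{thebibliography}
\end{document}
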